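\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ARE}{ARE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp efficiency bounds for geometric median-based\\ function-on-scalar regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy can be lost, in asymptotic mean integrated squared error, when a function-on-scalar regression is fitted by the geometric median. If the one-dimensional projections of the error are symmetric and unimodal, the efficiency relative to least squares exceeds $1/3$. For every mixture of centered Gaussian processes it exceeds $2/\pi$. Both constants are sharp in every separable Hilbert space of dimension at least two. The univariate bound of Hodges and Lehmann thus holds for curves, without elliptical symmetry or standardization, although the efficiency of a single contrast can be arbitrarily small. For Gaussian errors, we show that the classical formula for spherical laws, evaluated at the effective rank, is a lower bound for every covariance operator. It follows that the geometric median strictly outperforms the pointwise median for all Gaussian and $t$ processes of rank at least two. Finally, without any unimodality, its risk is at most $\sqrt{\pi}/\{2\Gamma(7/6)^3\}=1.1099\ldots$ times that of the coordinatewise median in a random basis, and this dimension-free constant is optimal.
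\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Efficiency of geometric median regression}
Consider the function-on-scalar regression model
\begin{equation}\label{model}
Y(t)=\bX^{T}\bbeta(t)+U(t),
\end{equation}
in which the covariate vector $\bX\in\R^d$ has an invertible second moment matrix $\Sigma$, and the error $U$ is independent of $\bX$ and lies in a real separable Hilbert space $\Hs$. The main examples are $\Hs=L^2[0,1]$ and, for curves recorded on $m$ grid points, $\Hs=\R^m$. \citet{Cheng2024} fit \eqref{model} by averaged stochastic gradient descent on the loss $\|Y-\bX^T\bbeta\|$. With $S=U/\|U\|$, put
\begin{equation}\label{sandwich}
A_0=\E\bigg\{\frac{I-S\otimes S}{\|U\|}\bigg\},\qquad B_0=\E(S\otimes S),\qquad V=A_0^{-1}B_0A_0^{-1}.
\end{equation}
Their Theorem 2 states that the online estimator satisfies $\sqrt n(\bar\bbeta_n-\bbeta)\to N(0,\Sigma^{-1}\otimes V)$ in law. It is derived for bounded covariates, step sizes of order $n^{-\alpha}$ with $1/2<\alpha<1$, and errors that have geometric median zero and satisfy
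\begin{equation}\label{invmom}
\sup_{h\in\Hs}\E\|U-h\|^{-2}<\infty .
\end{equation}
The operator $V$ also governs the offline estimator in finite dimension \citep{Bai1990} and the online estimator of location \citep{Cardot2013}.

In the simulations of \citet{Cheng2024}, this estimator is set against least squares and the pointwise median. It stays close to least squares under Gaussian errors and beats both competitors under heavy tails. This raises two questions.

First, how far behind least squares can the geometric median fall? For scalar data the answer is classical. The median has efficiency $2/\pi$ at the normal law and at least $1/3$ at every symmetric unimodal law \citep{HL1956}. For curves there is reason to expect worse, since the geometric median is not affine equivariant. If $U$ is bivariate normal with variances $1$ and $\eps^2$, the efficiency in the second coordinate is of order $\eps\log^2\eps$, which tends to zero. An error process of infinite rank always has eigenvalues of arbitrarily different sizes.

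Second, is there a guaranteed gain over fitting a separate median regression at each $t$? The geometric median pools information across locations, but pooling can also hurt, as the second coordinate in the same example shows.

Earlier answers concern particular laws. \citet{Brown1983} computed the efficiency for spherical normal laws and for bivariate normal laws. \citet{Magyar2011} showed that, among elliptical laws in a fixed dimension, sphericity is the \emph{most} favorable case. \citet{Grubel1996} averaged the coordinatewise median over all rotations, and found that the result has the same limiting covariance as the geometric median at spherical laws. In infinite dimension, \citet{CC2014} evaluated the efficiency numerically for several processes, while \citet{Cheng2023} studied it as the dimension diverges. \citet{MS2023} gave dimension-free deviation bounds, with constants that are not sharp. Multivariate bounds of Hodges--Lehmann type are available for different procedures, which are built on ranks \citep{HP2002,Ding2026}. We know of no sharp lower bound for the geometric median itself that covers all covariance operators, even for Gaussian errors.

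\subsection{Our contributions}
We answer both questions for the mean integrated squared error, the criterion behind the comparisons of \citet{Cheng2024}.

Our main result, Theorem \ref{th1}, is a transfer principle. If every projection of $U$ is a scale mixture of a real variable $W$, then the geometric median is more efficient at $U$ than the ordinary median is at $W$. This gives the sharp bounds $1/3$ for errors with unimodal projections and $2/\pi$ for Gaussian mixtures. For Gaussian errors, Theorem \ref{th2} shows that sphericity is the \emph{least} favorable case once the effective rank is held fixed in place of the dimension. Moreover, the variance added over all principal components together is smaller than what a scalar median adds on the first component alone. For the pointwise median, we prove strict dominance under Gaussian and $t$ errors (Corollary \ref{cor2}), and we find the exact worst case over all symmetric errors when the coordinates are chosen at random (Theorem \ref{th3}).

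The proofs start from the classical fact that a Hilbert norm is an average of absolute Gaussian projections, which expresses $A_0$ through univariate densities at zero. Together with $\tr B_0=1$, this yields efficiency bounds that miss the sharp constants by a factor of about $1.11$. To remove that factor we couple $A_0$ to $B_0$ through logarithmic moments of the projections. The coupling shows that the loss can be unusually flat in a direction only if $S$ has enough mass away from that direction to compensate.

Section \ref{sec:ls} contains the comparison with least squares, and Section \ref{sec:gauss} refines it for Gaussian errors. Section \ref{sec:pw} treats the pointwise median. Section \ref{sec:num} evaluates the bounds for the simulation design of \citet{Cheng2024}. The proofs are in the Appendix.

\medskip
\noindent{\bf Notation.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\Hs$, and $(u\otimes v)h=\langle u,h\rangle v$. The letter $Z$ denotes a standard normal variable, $\varphi$ its density, and $\psi=\Gamma'/\Gamma$. For real $\nu>0$, $\chi_\nu$ is the square root of a chi-squared variable with $\nu$ degrees of freedom, and
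\[
\mu_\nu=\E\chi_\nu=\sqrt2\,\Gamma\{(\nu+1)/2\}/\Gamma(\nu/2).
\]

\section{Efficiency relative to least squares}\label{sec:ls}
The following condition is in force throughout.

\begin{assumption}\label{as1}
The error $U$ has the same law as $-U$, is not concentrated on a line, and satisfies $\E\|U\|^{-1}<\infty$.
\end{assumption}

Symmetry makes all the competing methods estimate the same slope function. The other two requirements ensure that $A_0$ exists and has a bounded inverse. They follow from \eqref{invmom}, and they hold for every Gaussian law of rank at least two. All our results are inequalities for the operator $V$ in \eqref{sandwich}, so limit theorems enter only in their interpretation.

Under the limit law, the mean integrated squared error for the $j$th slope function is $(\Sigma^{-1})_{jj}\tr V$ for the geometric median and $(\Sigma^{-1})_{jj}\E\|U\|^2$ for least squares. The asymptotic relative efficiency
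\[
\ARE(U)=\frac{\E\|U\|^2}{\tr V}
\]
is therefore the same for every coefficient and every design.

\subsection{A transfer principle}
Let $W$ be a symmetric real random variable whose density $f_W$ is continuous and positive at zero. A \emph{scale mixture of $W$} is the law of $\xi W$, where $\xi\ge0$ is independent of $W$.

\begin{assumption}\label{as2}
For every $h\in\Hs$, the law of $\langle h,U\rangle$ is a scale mixture of $W$.
\end{assumption}

The mixing law may depend on $h$ in any way. In particular, different projections may have different shapes and tails, which elliptical symmetry does not allow.

\begin{theorem}\label{th1}
Let $0<p\le2$, and suppose that $\E|W|^p$ and $\E\|U\|^p$ are finite. Under Assumptions \ref{as1} and \ref{as2},
\[
\tr V<\frac{1}{4f_W(0)^2}\bigg(\frac{\E\|U\|^p}{\E|W|^p}\bigg)^{2/p}.
\]
For $p=2$ this reads $\ARE(U)>4f_W(0)^2\,\E W^2$.
\end{theorem}

The last quantity is the efficiency of the sample median relative to the sample mean at $W$. The cases $p<2$ give risk bounds for errors with infinite variance.

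\subsection{Unimodal errors and Gaussian mixtures}
By Khintchine's theorem, a symmetric law on $\R$ is unimodal if and only if it is a scale mixture of the uniform law on $[-1,1]$. Such laws are preserved by convolution, mixing and weak limits; see \citet[Chapter 1]{DJ1988}. Taking $W$ uniform or normal in Theorem \ref{th1} gives the following bounds.

\begin{corollary}\label{cor1}
Suppose that Assumption \ref{as1} holds.
\begin{enumerate}
\item[(a)] If every $\langle h,U\rangle$ is unimodal, then $\tr V<\{(p+1)\E\|U\|^p\}^{2/p}$ for all $0<p\le2$. In particular, $\ARE(U)>1/3$.
\item[(b)] If the law of $U$ is a mixture of centered Gaussian laws, then $\ARE(U)>2/\pi$.
\end{enumerate}
All these constants are best possible in every $\Hs$ of dimension at least two.
\end{corollary}

Part (a) covers all symmetric log-concave errors, and all Karhunen--Lo\`eve expansions with independent symmetric unimodal scores. In part (b) the covariance operators being mixed need not be proportional, nor even commute.

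\section{Gaussian errors and the effective rank}\label{sec:gauss}
Let $U$ be centered Gaussian with covariance operator $C$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, where $\lambda_2>0$. We use the two effective ranks
\[
r=\frac{\tr C}{\lambda_1},\qquad \rho=\frac{(\tr C)^2}{\tr (C^2)},
\]
which satisfy $1<r\le\rho\le r^2$. For real $\nu\ge1$ define
\[
\mathcal E(\nu)=\frac{\mu_\nu^2}{\nu}=\frac{2\,\Gamma\{(\nu+1)/2\}^2}{\nu\,\Gamma(\nu/2)^2}.
\]
This function increases from $\mathcal E(1)=2/\pi$ to $1$. At an integer $\nu$ it is the efficiency for the spherical normal law in $\R^\nu$ \citep{Brown1983}.

\begin{theorem}\label{th2}
For every centered Gaussian error of rank at least two, the following hold.
\begin{enumerate}
\item[(a)] $\ARE(U)\ge\mathcal E(r)$, with equality if and only if all nonzero eigenvalues of $C$ are equal.
\item[(b)] The operator $V-C$ is positive semidefinite and $\tr(V-C)<(\pi/2-1)\lambda_1$. The constant is best possible.
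\item[(c)] We have
\[
\frac1{2\rho}\Big(1+\frac5r\Big)^{-2}\le\frac1{\ARE(U)}-1\le\frac1{2\rho}\Big(1+\frac2r\Big).
\]
\end{enumerate}
\end{theorem}

Since $1/r$ is the share of variance carried by the first principal component, the bound in (a) can be read off a scree plot. By (b), the large relative losses in minor directions are summable and small in absolute terms. By (c), the efficiency tends to one along a sequence of Gaussian laws if and only if $r\to\infty$, and the loss is then asymptotic to $1/(2\rho)$.

\section{Efficiency relative to the pointwise median}\label{sec:pw}
Let $\Hs=L^2(\mathcal T)$, where $\mathcal T$ is an interval with Lebesgue measure or a grid with counting measure. If the density $f_t$ of $U(t)$ is continuous and positive at zero, median regression at location $t$ has asymptotic covariance $\Sigma^{-1}/\{4f_t(0)^2\}$ \citep{BK1978}. The counterpart of $\tr V$ for the pointwise median is thus
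\[
R_{\rm pw}=\int_{\mathcal T}\frac{\dd t}{4f_t(0)^2}.
\]

\begin{corollary}\label{cor2}
Let $U=\zeta G$. Here $G$ is a measurable centered Gaussian process in $\Hs$, with rank at least two, effective rank $r$ and positive variances, and $\zeta>0$ is independent of $G$ with $\E\zeta^{-1}<\infty$. Then
\[
1<\frac\pi2\,\mathcal E(r)\le\frac{R_{\rm pw}}{\tr V}<\frac\pi2 .
\]
\end{corollary}

This includes $t$ processes with any number of degrees of freedom. Some restriction on the law is needed, because the pointwise median can profit from structure aligned with the coordinates. For instance, let $U\in\R^3$ have independent coordinates with law $(1-\eps)N(0,1)+\eps N(0,\eps^3)$, so that $R_{\rm pw}=O(\eps)$. Two or more coordinates come from the narrow component with probability $O(\eps^2)$, whence $\E\|U\|^{-1}=O(1+\eps^2\eps^{-3/2})$. It follows that $\tr V\ge(\E\|U\|^{-1})^{-2}$ stays bounded away from zero.

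Almost all of this advantage disappears when the coordinates are not adapted to the error. Let $\Hs=\R^m$ with $m\ge2$, and suppose that for each unit vector $u$ the variable $\langle u,U\rangle$ has a density $f_u$ that is continuous at zero. For a Haar distributed orthonormal basis $o_1,\ldots,o_m$, the expected risk of the coordinatewise median is
\[
R_{\rm rot}=\E\sum_{j=1}^m\frac1{4f_{o_j}(0)^2}.
\]

\begin{theorem}\label{th3}
Let $\theta$ be uniform on the unit sphere of $\R^m$. Under Assumption \ref{as1},
\[
\tr V\le K_mR_{\rm rot},\qquad K_m=\frac{(\E|\theta_1|)^2}{m\,(\E|\theta_1|^{4/3})^3}.
\]
The constant $K_m$ is best possible, even among Gaussian mixtures with bounded densities. Moreover,
\[
K_m<K:=\lim_{m\to\infty}K_m=\frac{\sqrt\pi}{2\,\Gamma(7/6)^3}=1.1099\ldots
\]
\end{theorem}

For example, $K_3=343/324$. The theorem also gives a transfer principle with no shape condition: if the scalar median has efficiency at least $\eta>0$ on every projection, then $R_{\rm rot}\le\E\|U\|^2/\eta$, and so $\ARE(U)>0.9\,\eta$.

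\section{Numerical illustration}\label{sec:num}
Table \ref{tab1} lists the guarantees of Theorem \ref{th2}(a) and Corollary \ref{cor2}.

\begin{table}[ht]
\centering
\caption{Lower bounds for the efficiency of the geometric median under Gaussian errors, rounded to three decimals.}\label{tab1}
\medskip
\begin{tabular}{lccccc}
\toprule
Effective rank $r$ & $\downarrow 1$ & 2 & 3 & 5 & 10\\
\midrule
Relative to least squares & 0.637 & 0.785 & 0.849 & 0.905 & 0.951\\
Relative to the pointwise median & 1.000 & 1.234 & 1.333 & 1.422 & 1.494\\
\bottomrule
\end{tabular}
\end{table}

The Gaussian design of \citet{Cheng2024} has two components, $-\cos\{\pi(t-0.5)\}$ and $\sin(t-0.5)$, with scores of variance $0.5$, plus independent noise of variance $0.5$ at $50$ equally spaced points. On the grid $t_j=(j-1)/49$ this gives $\lambda_1=12.75$ and $\tr C\approx39.3$, so $r>3$. The root of the asymptotic mean integrated squared error of the geometric median is therefore at most $(3\pi/8)^{1/2}<1.09$ times that of least squares, and at most $\sqrt3/2<0.87$ times that of the pointwise median. Their second design combines $t$ scores with Gaussian noise. It is not elliptical, but it is a Gaussian mixture, so Corollary \ref{cor1}(b) applies.

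\section{Conclusion}
In integrated squared error, the geometric median has the same worst case as the scalar median, both over unimodal errors and over Gaussian mixtures. These guarantees hold for the plain estimator, which needs no estimate of the error covariance and can be computed online. They concern the whole slope function and, as the bivariate example in Section \ref{sec:intro} shows, do not extend to individual contrasts.

We leave open whether Theorem \ref{th2}(a) holds with the larger effective rank $\rho$ in place of $r$. Part (c) shows that this is true to first order as $r\to\infty$.

\appendix
\section{Auxiliary lemmas and a key proposition}\label{app:A}
The operator $A_0$ is a multiple of the identity minus a positive semidefinite operator of trace class. Hence $\Hs$ has an orthonormal basis $(v_k)$ of eigenvectors of $A_0$. Write
\[
a_k=\langle v_k,A_0v_k\rangle=\E\frac{1-\langle S,v_k\rangle^2}{\|U\|},\qquad b_k=\E\langle S,v_k\rangle^2 .
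\]
The smallest eigenvalue is attained, and we label it $a_1$. As $U$ is not concentrated on a line, $a_1>0$ and $b_1<1$. Whether or not $A_0$ and $B_0$ commute,
\begin{equation}\label{trace}
\tr V=\sum_k\frac{b_k}{a_k^2},\qquad \sum_kb_k=1 .
\end{equation}

Let $g=(g_k)$ be independent standard normal variables, independent of $U$, and set $g(u)=\sum_kg_k\langle u,v_k\rangle$. For fixed $u$ the series converges almost surely and has law $N(0,\|u\|^2)$. By Fubini's theorem, for almost every $g$ the series $g(U)$ converges almost surely in $U$. We use $\E_U$ and $\Prob_U$ for integration over $U$ with $g$ held fixed, and define $\tau(g)\in[0,\infty]$ by
\[
\frac1{\tau(g)}=\liminf_{\eps\downarrow0}\frac{\Prob_U\{|g(U)|\le\eps\}}{\eps}.
\]
Since the numerator is monotone in $\eps$, the lower limit may be taken along $\eps=1/j$, so $\tau$ is measurable. When $g(U)$ has a density $f$ that is continuous at zero, $\tau(g)=1/\{2f(0)\}$.

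\begin{lemma}\label{lem1}
For every $k$, we have $a_k\ge\sqrt{\pi/2}\;\E\{g_k^2/\tau(g)\}$. Equality holds if $g(U)$ is unimodal for almost every $g$.
\end{lemma}

\begin{proof}
Fix $u\ne0$ and let $c=\langle u,v_k\rangle/\|u\|$. The variables $g_k$ and $g(u)/\|u\|$ are jointly standard normal with correlation $c$. Hence
\[
\frac1\eps\,\E\big[g_k^2\,\mathbf 1\{|g(u)|\le\eps\}\big]=\frac1\eps\int_{|z|\le\eps/\|u\|}(c^2z^2+1-c^2)\varphi(z)\dd z .
\]
The integrand is at most $\varphi(0)$. So the right side is at most $\sqrt{2/\pi}/\|u\|$, and it tends to $\sqrt{2/\pi}\,(1-c^2)/\|u\|$ as $\eps\downarrow0$. Dominated convergence in $U$ gives
\[
\lim_{\eps\downarrow0}\E\big[g_k^2\,\eps^{-1}\Prob_U\{|g(U)|\le\eps\}\big]=\sqrt{2/\pi}\;a_k ,
\]
and Fatou's lemma proves the inequality. For a symmetric unimodal law the ratio $\eps^{-1}\Prob_U\{|g(U)|\le\eps\}$ is nondecreasing as $\eps\downarrow0$, so monotone convergence gives equality.
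\end{proof}

In particular, $\tau(g)>0$ almost surely. For $w\ge0$ and $T>0$ with $\E T^2<\infty$, H\"older's inequality applied to $w^{2/3}=(w/T)^{2/3}T^{2/3}$ gives
\begin{equation}\label{holder}
\E(w/T)\ge(\E w^{2/3})^{3/2}(\E T^2)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem2}
If $\E\tau(g)^2\le1$, then $a_1^{-2}<1.11$, and $a_1+a_k>2.14$ for every $k\ge2$.
\end{lemma}

\begin{proof}
Combine Lemma \ref{lem1} with \eqref{holder}, taking $T=\tau(g)$ and $w=g_1^2$ or $w=g_1^2+g_k^2$. We have $\E|Z|^{4/3}=2^{2/3}\Gamma(7/6)/\sqrt\pi$ and $\E\chi_2^{4/3}=2^{2/3}\Gamma(5/3)$. Therefore
\[
a_1^{-2}\le\frac{\sqrt\pi}{2\,\Gamma(7/6)^3},\qquad a_1+a_k\ge\sqrt{2\pi}\;\Gamma(5/3)^{3/2}.
\]
It remains to insert $\Gamma(7/6)=0.92771\ldots$ and $\Gamma(5/3)=0.90274\ldots$.
\end{proof}

\begin{lemma}\label{lem3}
Let $Z$ and $Z'$ be jointly standard normal with correlation $c\in[-1,1]$. Then
\[
\E\big\{Z^2\log|Z'/Z|\big\}=-(1-c^2),\qquad
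\sqrt{\pi/2}\;\E\big\{|Z|\log|Z'/Z|\big\}\le-(1-c^2)\log2 .
\]
\end{lemma}

\begin{proof}
Under the probability with weight proportional to $|Z|^s$, the variable $|Z|$ has the law of $\chi_{s+1}$. The mean of $\log|Z|$ is then $l_s=[\log2+\psi\{(s+1)/2\}]/2$. In particular, $l_2-l_0=1$ and $l_1-l_0=\log 2$. Since $\E(Z^2\mid Z')=c^2Z'^2+1-c^2$, the first expectation equals $c^2l_2+(1-c^2)l_0-l_2=-(1-c^2)$.

For the second, let $H_j$ be the Hermite polynomials, defined by $\varphi^{(j)}=(-1)^jH_j\varphi$. For $f(z)=|z|$ and $f(z)=\log|z|$, the heat equation gives
\[
\E\{f(Z)H_{2j}(Z)\}=2^j\frac{\mathrm d^j}{\mathrm dt^j}\,\E f(\sqrt t\,Z)\Big|_{t=1}.
\]
The functions being differentiated are $\sqrt t\,\E|Z|$ and $l_0+\frac12\log t$. So for $j\ge1$ both coefficients have the sign $(-1)^{j-1}$. Both choices of $f$ are even and square integrable, and Mehler's formula yields
\[
\E\{|Z|\log|Z'|\}=\sum_{j\ge0}\frac{c^{2j}}{(2j)!}\,\E\{|Z|H_{2j}(Z)\}\,\E\{H_{2j}(Z)\log|Z|\}.
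\]
All coefficients with $j\ge1$ are positive. The left side of the claimed inequality is therefore a convex function of $c^2\in[0,1]$. It equals $l_0-l_1=-\log2$ at $c^2=0$ and vanishes at $c^2=1$, so it lies below the stated chord.
\end{proof}

The next proposition contains the coupling between $A_0$ and $B_0$. If $\E|\log\|U\||<\infty$, then
\[
\log|g(U)|=\log\|U\|+\log|g(S)|,\qquad g(S)\sim N(0,1).
\]
By independence and the Cauchy--Schwarz inequality, this is integrable against each of the weights $1$, $|g_k|$ and $g_k^2$. This justifies the uses of Fubini's theorem below.

\begin{proposition}\label{pr1}
Suppose that $\E|\log\|U\||<\infty$. For a constant $c_0>0$, let
\[
\omega(g)=c_0\exp\{\E_U\log|g(U)|\}.
\]
If $\tau(g)\le\omega(g)$ almost surely and $\E\omega(g)^2<\infty$, then $\tr V<\E\omega(g)^2$.
\end{proposition}

\begin{proof}
Multiplying $U$ by $t>0$ multiplies $\tau$ and $\omega$ by $t$, and $V$ by $t^2$. We may thus assume $\E\omega(g)^2=1$, so that Lemma \ref{lem2} applies. Put $L=\log c_0+\E\log\|U\|$ and $\delta=1-b_1\in(0,1]$. For every $k$,
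\begin{equation}\label{logid}
\log\frac{\omega(g)}{|g_k|}=L+\E_U\log\bigg|\frac{g(S)}{g_k}\bigg| .
\end{equation}
Given $U$, the correlation of $g_k$ and $g(S)$ is $\langle S,v_k\rangle$, whose square has mean $b_k$.

First integrate \eqref{logid}, with $k=1$, against the probability weight $g_1^2$. Lemma \ref{lem3} and Jensen's inequality give
\begin{equation}\label{Lbound}
L-\delta=\frac12\,\E\bigg\{g_1^2\log\frac{\omega(g)^2}{g_1^2}\bigg\}\le\frac12\log\E\omega(g)^2=0 .
\end{equation}
Next let $\widetilde\E$ denote expectation under the probability weight $\sqrt{\pi/2}\,|g_k|$. By Lemma \ref{lem1}, Jensen's inequality, \eqref{logid} and Lemma \ref{lem3},
\[
a_k\ge\widetilde\E\frac{|g_k|}{\omega(g)}\ge\exp\bigg\{-\widetilde\E\log\frac{\omega(g)}{|g_k|}\bigg\}\ge e^{-L}\,2^{1-b_k}.
\]
With \eqref{Lbound}, this shows that $a_k^{-2}\le e^{2\delta}4^{b_k-1}$. As $b_1=1-\delta$ and $b_k\le\delta$ for $k\ge2$, we obtain
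\begin{equation}\label{coupling}
a_1^{-2}\le(e^2/4)^\delta,\qquad a_k^{-2}\le\tfrac14(4e^2)^\delta\quad(k\ge2).
\end{equation}
We now bound \eqref{trace} on three ranges of $\delta$.

\emph{Case $\delta\ge1/3$.} If $a_1>1$, then $\tr V\le a_1^{-2}<1$. Otherwise Lemma \ref{lem2} gives $a_k>1.14$, and so $a_k^{-2}<0.77$, for all $k\ge2$. Hence
\[
\tr V\le1.11(1-\delta)+0.77\,\delta\le0.74+0.77/3<1 .
\]

\emph{Case $1/6\le\delta\le1/3$.} By Lemma \ref{lem2} and \eqref{coupling},
\[
\tr V\le F_1(\delta):=1.11(1-\delta)+\frac\delta4(4e^2)^\delta .
\]
The function $F_1$ is convex. Since $(4e^2)^{1/6}<1.76$ and $1.76^2<3.1$, its values at the endpoints satisfy
\[
F_1(1/6)<0.925+1.76/24<1,\qquad F_1(1/3)<0.74+3.1/12<1 .
\]

\emph{Case $0<\delta\le1/6$.} Write $\kappa_\pm=2\pm\log4$. By \eqref{coupling},
\[
\tr V\le F_2(\delta):=(1-\delta)e^{\kappa_-\delta}+\frac\delta4\,e^{\kappa_+\delta}.
\]
As $0<\kappa_-<0.62$ and $\kappa_+>3.38$, we have $F_2''(\delta)\ge e^{\kappa_-\delta}(\kappa_+/2-2\kappa_-)>0$ on $[0,1]$. Also $F_2(0)=1$, and $F_2(1/6)<F_1(1/6)<1$ because $(e/2)^{1/3}<1.11$. Convexity gives $F_2<1$ on $(0,1/6]$.
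\end{proof}

The last lemma collects known facts about $\mu_\nu$. The hypergeometric argument is that of \citet{Watson1959}.

\begin{lemma}\label{lem4}
For $\nu>0$ we have $\mu_\nu\mu_{\nu+1}=\nu$ and $\mu_\nu^2<\nu$. The function $D(\nu)=\mu_{\nu+1}^2-\nu$ is strictly decreasing, exceeds $1/2$, and satisfies $D(1)=\pi/2-1$.
\end{lemma}

\begin{proof}
The identity and the value of $D(1)$ follow from the definition of $\mu_\nu$, and $\mu_\nu^2<\nu$ is Jensen's inequality. Gauss's summation formula gives ${}_2F_1(-\frac12,-\frac12;x;1)=\Gamma(x)\Gamma(x+1)/\Gamma(x+\frac12)^2$ for $x>0$. Taking $x=\nu/2$ and writing $(\cdot)_j$ for the rising factorial, we find
\[
D(\nu)=\frac12+2\sum_{j\ge2}\frac{\{(-1/2)_j\}^2}{j!\,(\nu/2+1)_{j-1}}.
\]
Each term of the sum is positive and strictly decreasing in $\nu$.
\end{proof}

Since $1/\mathcal E(\nu)=1+D(\nu)/\nu$, this also proves the monotonicity of $\mathcal E$ stated in Section \ref{sec:gauss}.

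\section{Main proofs}
\subsection{Proof of Theorem \ref{th1}}
The moment conditions give $\E|\log\|U\||<\infty$. They also give $\E|\log|W||<\infty$, because $f_W$ is bounded near zero. Fix $g$ such that the series $g(U)$ converges almost surely and $\E_U|\log|g(U)||<\infty$. Almost every $g$ has these properties.

By Assumption \ref{as2}, the $N$th partial sum of $g(U)$ has the law of $\xi_NW$ for some $\xi_N\ge0$ independent of $W$. The partial sums are tight, and
\[
\Prob(|\xi_NW|>xy)\ge\Prob(\xi_N>x)\,\Prob(|W|>y)\qquad(x,y>0).
\]
So $(\xi_N)$ is tight as well. Passing to a subsequence shows that $g(U)$ has the law of $\xi W$ for some $\xi\ge0$ independent of $W$. Here $\xi>0$ and $\log\xi$ is integrable, since $\log|\xi W|$ and $\log|W|$ are integrable.

Condition on $\xi$, and apply Fatou's lemma and then Jensen's inequality. This gives
\[
\frac1{\tau(g)}\ge2f_W(0)\,\E\xi^{-1}\ge2f_W(0)\exp(-\E\log\xi).
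\]
Take $c_0=\exp(-\E\log|W|)/\{2f_W(0)\}$ in Proposition \ref{pr1}. Then
\[
\tau(g)\le\omega(g)=\frac{\exp(\E\log\xi)}{2f_W(0)}\le\frac{(\E\xi^p)^{1/p}}{2f_W(0)}
=\frac1{2f_W(0)}\bigg(\frac{\E_U|g(U)|^p}{\E|W|^p}\bigg)^{1/p}.
\]
Finally, let $\E_g$ denote integration over $g$. Minkowski's integral inequality with exponent $2/p\ge1$ yields
\[
\Big[\E_g\big\{\E_U|g(U)|^p\big\}^{2/p}\Big]^{p/2}\le\E_U\big\{\E_g\,g(U)^2\big\}^{p/2}=\E\|U\|^p .
\]
Hence $\E\omega(g)^2$ is at most the bound in the theorem, and Proposition \ref{pr1} applies. \qed

\subsection{Proof of Corollary \ref{cor1}}
The inequalities are trivial when the moment of $\|U\|$ involved is infinite. Otherwise they follow from Theorem \ref{th1}. For (a), take $W$ uniform on $[-1,1]$, so that $2f_W(0)=1$ and $\E|W|^p=1/(p+1)$. For (b), take $W$ standard normal.

For sharpness, let $W$ be either of these variables and let $v$ be a unit vector. Put $U_\eps=Wv+\eps G$, where $G$ is a nonzero centered Gaussian element of $v^\perp$, independent of $W$. The projections of $U_\eps$ are symmetric and unimodal, and $U_\eps$ is Gaussian when $W$ is. Its projection on a suitable plane has a bounded density, so Assumption \ref{as1} holds. If $G$ has rank at least two, the same argument in three dimensions gives \eqref{invmom} as well.

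The law of $U_\eps$ is invariant under reflection in $v^\perp$, so $v$ is an eigenvector of $A_0$. With $s=\eps\|G\|$, its eigenvalue is
\[
\E\frac{s^2}{(W^2+s^2)^{3/2}}\le f_W(0)\int_\R\frac{\dd x}{(x^2+1)^{3/2}}=2f_W(0).
\]
Therefore $\tr V\ge\langle v,B_0v\rangle/\{4f_W(0)^2\}$. As $\eps\downarrow0$, we have $\langle v,B_0v\rangle\to1$ and $\E\|U_\eps\|^p\to\E|W|^p$. So the ratio of the two sides in Theorem \ref{th1} tends to one. \qed

\subsection{Proof of Theorem \ref{th2}}
Rescale so that $\lambda_1=1$. Then $\sum_k\lambda_k=r$ and $\sum_k\lambda_k^2=r^2/\rho$. By sign symmetry, $A_0$ and $B_0$ are diagonal in an eigenbasis of $C$, which we take as $(v_k)$. Given $g$, the variable $g(U)$ is $N(0,Q)$ with $Q=\sum_k\lambda_kg_k^2$. Thus $\tau(g)=(\pi Q/2)^{1/2}$. Let $\E_k$ denote expectation under the probability weight $g_k^2$, which gives $g_k^2$ three degrees of freedom. Lemma \ref{lem1} and the Karhunen--Lo\`eve expansion of $U$ give
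\[
a_k=\E_kQ^{-1/2},\qquad b_k=\E(\lambda_kg_k^2/Q).
\]
The $k$th diagonal entry of $V-C$ vanishes if $\lambda_k=0$. Otherwise it equals
\begin{equation}\label{excess}
\frac{b_k-\lambda_ka_k^2}{a_k^2}=\lambda_k\frac{\Var_k(Q^{-1/2})}{a_k^2}\ge0 .
\end{equation}
Hence $V-C$ is positive semidefinite.

We use Laplace transforms, as \citet{Durre2016} did for the eigenvalues of $B_0$. Put
\[
\phi(s)=\E e^{-sQ/2}=\prod_k(1+\lambda_ks)^{-1/2},\qquad \phi_k(s)=\E_ke^{-sQ/2}=\frac{\phi(s)}{1+\lambda_ks},
\]
and $M=\E Q^{1/2}=\sum_k\lambda_ka_k\le\sqrt r$. Then
\begin{equation}\label{laplace}
a_k=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{\phi_k(s)}{s^{1/2}}\dd s,\qquad
M=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{1-\phi(s)}{s^{3/2}}\dd s .
\end{equation}
The first formula shows that $a_k\ge a_1$, in agreement with the labeling in Appendix \ref{app:A}. By the Cauchy--Schwarz inequality, $\sum_k\lambda_ka_k^2\ge M^2/r$. Summing \eqref{excess} therefore gives
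\begin{equation}\label{master}
\tr V-r\le\frac{1-\sum_k\lambda_ka_k^2}{a_1^2}\le\frac{1-M^2/r}{a_1^2}.
\end{equation}

\emph{Part (a).} Adding the two formulas in \eqref{laplace}, with $k=1$, we get
\[
M+a_1=\frac1{\sqrt{2\pi}}\int_0^\infty\bigg\{1-\frac{\phi(s)}{1+s}\bigg\}\frac{\dd s}{s^{3/2}} .
\]
Bernoulli's inequality $1+\lambda s\ge(1+s)^\lambda$, valid for $0\le\lambda\le1$, gives $\phi(s)\le(1+s)^{-r/2}$. Since $(1+s)^{-\nu/2}=\E\exp(-s\chi_\nu^2/2)$, it follows that
\[
M\ge\mu_r,\qquad M+a_1\ge\mu_{r+2}.
\]
By Lemma \ref{lem4}, $\mu_r=r/\mu_{r+1}$, $\mu_{r+2}=(r+1)/\mu_{r+1}$ and $\mu_{r+1}^2<r+1$. Consequently,
\[
\mu_{r+2}>\sqrt r\ge M,\qquad \mu_r\mu_{r+2}>r,\qquad \mu_{r+2}-\mu_r=1/\mu_{r+1}.
\]
So \eqref{master} gives $\tr V-r\le F(M)$, where
\[
F(x)=\frac{1-x^2/r}{(\mu_{r+2}-x)^2},\qquad F'(x)=\frac{2(r-x\mu_{r+2})}{r(\mu_{r+2}-x)^3}.
\]
The derivative is negative on $[\mu_r,\sqrt r\,]$. Hence
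\begin{equation}\label{Dbound}
\tr V-r\le F(\mu_r)=\mu_{r+1}^2(1-\mu_r^2/r)=\mu_{r+1}^2-r=D(r),
\end{equation}
that is, $\ARE(U)\ge r/\mu_{r+1}^2=\mathcal E(r)$.

Equality forces $M=\mu_r$. This requires equality in Bernoulli's inequality, so every $\lambda_k$ is $0$ or $1$. Conversely, in that case $b_k=1/r$ and $a_k=\mu_r/r$ whenever $\lambda_k=1$, which gives $\tr V=\mu_{r+1}^2$.

\emph{Part (b).} As $r>1$, \eqref{Dbound} and Lemma \ref{lem4} give $\tr(V-C)\le D(r)<\pi/2-1$. The Gaussian example in the proof of Corollary \ref{cor1} shows that the constant is sharp.

\emph{Part (c), upper bound.} Jensen's inequality gives $a_1^{-2}\le\E_1Q=r+2$. Applied with the weights $\lambda_k/r$, it also gives
\[
\sum_k\log(1+\lambda_ks)=\int_0^s\sum_k\frac{\lambda_k}{1+\lambda_kt}\dd t\ge\int_0^s\frac{r}{1+rt/\rho}\dd t=\rho\log(1+rs/\rho).
\]
By \eqref{laplace}, $M^2\ge r\mu_\rho^2/\rho$. Lemma \ref{lem4} gives $\mu_\rho^2=\rho-1+D(\rho-1)>\rho-1/2$. So \eqref{master} yields $\tr V-r\le(r+2)/(2\rho)$, and we divide by $r$.

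\emph{Part (c), lower bound.} Fix $k$ with $\lambda_k>0$. Let $n_k=3$ and $n_j=1$ for $j\ne k$, and put $q=\sum_jn_j\lambda_j^2\ge r^2/\rho$. Then $\Var_k(Q)=2q$. From $\E_k(Qe^{-sQ/2})=-2\phi_k'(s)$ we obtain
\[
-\Cov_k(Q,e^{-sQ/2})=\phi_k(s)\sum_j\frac{n_j\lambda_j^2s}{1+\lambda_js}\ge q\,\phi_k(s)\frac s{1+s}.
\]
Integrate this against $(2\pi s)^{-1/2}\dd s$. By \eqref{laplace},
\[
-\Cov_k(Q,Q^{-1/2})\ge q\,a_k\,\E\frac{T}{1+T},
\]
where $T$ has density proportional to $s^{-1/2}\phi_k(s)$. The function $\phi_k(s)e^{(r+2)s/2}$ is nondecreasing. So $T$ has a nondecreasing likelihood ratio with respect to $Z^2/(r+2)$, and is stochastically larger. Jensen's inequality under the weight $Z^2$ now gives
\[
\E\frac T{1+T}\ge\E\frac{Z^2}{r+2+Z^2}\ge\frac1{r+5}.
\]
By the Cauchy--Schwarz inequality,
\[
\frac{\Var_k(Q^{-1/2})}{a_k^2}\ge\frac{\Cov_k(Q,Q^{-1/2})^2}{2q\,a_k^2}\ge\frac{q}{2(r+5)^2}\ge\frac{r^2}{2\rho(r+5)^2}.
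\]
Insert this in \eqref{excess}, sum over $k$ and divide by $r$. \qed

\subsection{Proof of Corollary \ref{cor2}}
Passing from $G$ to $\zeta G$ leaves $B_0$ unchanged, and multiplies both $A_0$ and every $f_t(0)$ by $\E\zeta^{-1}$. The ratio $R_{\rm pw}/\tr V$ is therefore the same as for $G$. For $G$ we have $R_{\rm pw}=(\pi/2)\E\|G\|^2$, so the ratio equals $(\pi/2)\ARE(G)$. Parts (a) and (c) of Theorem \ref{th2} give $2/\pi<\mathcal E(r)\le\ARE(G)<1$. \qed

\subsection{Proof of Theorem \ref{th3}}
In $\R^m$ we may write $g=\chi_m\theta$ with independent factors. The function $\tau$ is homogeneous of degree one, and $\tau(\theta)=1/\{2f_\theta(0)\}$. Thus $R_{\rm rot}=m\,\E\tau(\theta)^2$, which we may assume finite. Since $\E\chi_m\,\E|\theta_1|=\sqrt{2/\pi}$, Lemma \ref{lem1} becomes
\begin{equation}\label{sphere}
a_k\ge\frac{\E\{\theta_k^2/\tau(\theta)\}}{\E|\theta_1|},
\end{equation}
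with equality for Gaussian mixtures. By \eqref{trace} and \eqref{holder},
\[
\tr V\le a_1^{-2}\le\frac{(\E|\theta_1|)^2\,\E\tau(\theta)^2}{(\E|\theta_1|^{4/3})^3}=K_mR_{\rm rot}.
\]
The stated value of $K$ equals $(\E|Z|)^2/(\E|Z|^{4/3})^3$. Using $\E|Z|^s=\E\chi_m^s\,\E|\theta_1|^s$, we find
\[
\frac{K_m}{K}=\frac{(\E\chi_m^{4/3})^3}{(\E\chi_m)^2\,\E\chi_m^2}.
\]
This is less than one by H\"older's inequality, and it tends to one because $\chi_m/\sqrt m\to1$ in $L^2$.

To prove sharpness, we first make \eqref{holder} nearly an equality. Let $v$ be the first coordinate vector, let $x$ have the ${\rm Beta}(1/3,1/6)$ law, and put $x_\eta=\min(x,1-\eta)$ for $0<\eta<1$. Given $x$, let $U_\eta$ be centered normal with covariance $x_\eta\,v\otimes v+(1-x_\eta)I$. This is a Gaussian mixture with a bounded density, and $v$ is an eigenvector of its operator $A_0$ by reflection symmetry. Denote the eigenvalue by $a_\eta$, and denote the corresponding $\tau$ and $R_{\rm rot}$ by $\tau_\eta$ and $R_\eta$. As $\eta\downarrow0$,
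\[
\frac{\sqrt{\pi/2}}{\tau_\eta(\theta)}=\E_x(x_\eta\theta_1^2+1-x_\eta)^{-1/2}\ \uparrow\ \E_x(x\theta_1^2+1-x)^{-1/2}=|\theta_1|^{-2/3}.
\]
The last step is the identity $\E(xy+1-x)^{-a-b}=y^{-a}$ for $x\sim{\rm Beta}(a,b)$ and $y>0$, which follows from the substitution $x'=xy/(xy+1-x)$. We also have $\tau_\eta(\theta)\le\sqrt{\pi/2}$. Equality in \eqref{sphere}, with monotone and bounded convergence, gives
\[
a_\eta\to\sqrt{\frac2\pi}\,\frac{\E|\theta_1|^{4/3}}{\E|\theta_1|},\qquad R_\eta\to\frac{\pi m}2\,\E|\theta_1|^{4/3}.
\]
Hence $a_\eta^{-2}/R_\eta\to K_m$.

It remains to concentrate $B_0$ on $v$ without disturbing $A_0$. Fix $\eta$. Let $U$ equal $\eps U_\eta$ with probability $\eps$, and otherwise be drawn from $N(0,\eps^{-4}v\otimes v+\eps^{-2}I)$. This is again a Gaussian mixture with a bounded density, and $v$ is again an eigenvector of $A_0$. The first component contributes exactly $a_\eta$ to the eigenvalue and exactly $1/\tau_\eta$ to $1/\tau$, so $R_{\rm rot}\le R_\eta$. The second contributes at most $\eps\,\E\chi_m^{-1}$ to the eigenvalue. As $\eps\downarrow0$ we have $\langle v,B_0v\rangle\to1$, and therefore
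\[
\liminf_{\eps\downarrow0}\frac{\tr V}{R_{\rm rot}}\ge\frac{a_\eta^{-2}}{R_\eta}.
\]
Letting $\eta\downarrow0$ shows that $K_m$ cannot be lowered. \qed

\end{document}
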